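# Flow Routing with Inexact Traffic Splitting in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In the variable bit rate routing scheme of Hou and Shi, every node divides its outgoing traffic among its next hops in fixed proportions. The scheme tolerates errors in the estimated source rates. We ask whether it tolerates errors in the proportions, which compound from hop to hop. For $N$ nodes that use one fixed, loop-free table of proportions, each realized with relative error at most $\eta$, we show that the critical accuracy is $N^{-1/3\pm o(1)}$. (1) Every network has a table, obtained from one linear program, for which splitting errors cost at most a fraction $O(\eta N^{1/3}\log^{2/3}(N/\eta))$ of the maximum lifetime, beyond the loss due to rate errors. (2) For errors that are unbiased, independent across nodes and constant in time, this drops to $O(\eta\log(N/\eta))$ with high probability. (3) For each $0<\gamma<1/3$, there are arbitrarily large networks in the plane, with unequal batteries and any path loss index of at least 2, in which worst-case errors of size $N^{-\gamma}$ cost every such table a constant fraction of the lifetime.

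***Index Terms*—** Network lifetime, flow routing, traffic splitting, error amplification, variable bit rate, wireless sensor networks.

## I. Introduction

The backbone of a two-tier sensor network consists of aggregation and forwarding nodes (AFNs), and its lifetime ends when the first of them exhausts its battery. For constant source rates, the longest lifetime is found by a linear program (LP) [3]. Hou and Shi [5] extended this to time-varying rates. They solve the LP for estimated average rates, and each AFN then splits whatever it sends in the proportions of the LP solution. If the estimates have relative error $\varepsilon$, at most a fraction $2\varepsilon/(1-\varepsilon)$ of the lifetime is lost, however large the network is.

This guarantee assumes exact splitting, which practical splitters do not always achieve [6], [7]. The two kinds of error behave differently. A rate error affects a bit once, at its source, while a splitting error affects it at every hop. If each proportion has relative error $\eta$, the standard estimate allows loads to grow by $(1+\eta)^N$ (compare [8]), and so calls for $\eta\ll 1/N$.

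We ask how accurate the splitters must be when the proportions may be chosen with these errors in mind. For a fixed, loop-free table of proportions, we prove the following.

- Accuracy $N^{-\gamma}$ with $\gamma>1/3$ always suffices. A penalized form of the LP gives a table whose additional loss tends to zero, even if the errors vary with time and are correlated with the traffic.
- Accuracy $o(1/\log N)$ suffices with high probability if the errors are unbiased, independent across AFNs and constant in time.
- Accuracy $N^{-\gamma}$ with $\gamma<1/3$ does not suffice against worst-case errors. In some planar networks with unequal batteries, every table loses at least a fraction $\delta(\gamma)>0$ of the lifetime, even with one source of known constant rate.

All three results come from following a single bit. Its chance of reaching a given AFN is a martingale, and the expected total variation of that martingale measures how much errors are amplified. The main difficulty lies in the negative result. Showing that the optimal flow is sensitive is not enough, because a designer can give up a little lifetime to reroute traffic, and may use a link between any two nodes. We build a recursive network in which every nearly optimal table is sensitive.

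Section II sets up the models. Section III gives the algorithm and its guarantees, and Section IV proves the negative result. Section V discusses earlier work, and Section VI summarizes.

## II. Network and Splitting Models

### A. Network and Energy Model

We use the upper-tier model of [5], with $N\ge2$ AFNs and a base station $B$. AFN $i$ has energy $e_i>0$. It spends $\rho\ge0$ per received bit and
$$c_{ik}=\alpha+\beta d_{ik}^{\,n}$$
per bit sent to a node $k$ at distance $d_{ik}$. Here $\alpha\ge0$, $\beta>0$, $n\ge2$, and the beam-width factor is absorbed in $\beta$. Section III needs only positive link costs and a path from each AFN to $B$.

Under link flows $f$, AFN $i$ drains its battery at the relative rate
$$u_i(f)=\frac1{e_i}\Big(\rho\sum_j f_{ji}+\sum_k c_{ik}f_{ik}\Big).$$
Let $\hat g_i\ge0$ be the estimated source rates, not all zero. Let $\hat H$ be the minimum of $\max_i u_i(f)$ over flows that carry these rates to $B$. The true rates $g_i(t)$ vary with time and satisfy, for some $0\le\varepsilon<1$,
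$$(1-\varepsilon)\hat g_i\,t\le\int_0^t g_i(t')\,dt'\le(1+\varepsilon)\hat g_i\,t. \tag{1}$$
Our proofs use (1) only for $t$ at least as large as the lifetime they guarantee, so early fluctuations are harmless.

Let $T^*$ be the maximum lifetime with exact routing and full knowledge of the rates. A routing that lasts until time $t$ delivers at least $(1-\varepsilon)\hat g_it$ from each AFN $i$. Hence
$$T^*\le\frac1{(1-\varepsilon)\hat H}. \tag{2}$$

### B. Splitting Model

A *table* $p$ gives each AFN $i$ a probability distribution $(p_{ik})_k$ over next hops. **All tables are loop-free**, meaning that the links with $p_{ik}>0$ form an acyclic graph. A bit then follows a random walk with transition probabilities $p$. The algorithm of [5] takes $p_{ik}=f_{ik}/\sum_j f_{ij}$ for an optimal flow $f$. Its weight for source $s$ on a link is the probability that the walk from $s$ uses that link.

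For $0<\eta\le1/2$, let $Q_\eta(p)$ be the set of tables $q$ with
$$|q_{ik}-p_{ik}|\le\eta\,p_{ik}\qquad\text{for all }i,k.$$
The designer installs $p$, and at time $t$ the network realizes some $q(t)\in Q_\eta(p)$. As in [5], flow balance holds at every instant. We write $T$ for the resulting lifetime.

## III. Near-Optimal Flow Routing with Small Splitting Errors

### A. Preliminary

Fix a table $q$, a distribution for the starting AFN, a set of stopping nodes that contains $B$, and one stopping node $z$. Table I defines the quantities we need. Sums over $v$ run over the non-stopping nodes.

**TABLE I. Notation for the walk.**

| Symbol | Definition |
|---|---|
| $m$ | Probability that the walk stops at $z$ |
| $h_v$ | The same probability for a walk started at $v$ |
| $a_v$ | Probability that the walk visits $v$ |
| $D_v$ | $\sum_k q_{vk}\lvert h_k-h_v\rvert$ |
| $V$ | $\sum_v a_vD_v$ |

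The values of $h$ along the walk form a martingale, and $V$ is its expected total variation. No node is visited twice. Therefore, if row $v$ of the table changes by a zero-sum vector $\dot q_v$ on its existing links, then $m$ changes by exactly
$$a_v\sum_k\dot q_{vk}(h_k-h_v). \tag{3}$$

**Lemma 1:** *Let $m>0$ and $J=\log_2(4/m)$. Then*
$$V\le(32N)^{1/3}J^{2/3}m\qquad\text{and}\qquad\sum_v(a_vD_v)^2\le8Jm^2 .$$

*Proof:* Divide the nodes into at most $J$ classes: $\mathcal C_0=\{v:h_v\le m\}$, and $\mathcal C_j=\{v:2^{j-1}m<h_v\le2^jm\}$ for $j\ge1$. Fix $j$ and put $\theta=2^jm$.

Run two independent walks by processing the nodes in topological order. When $v$ is processed, any walk at $v$ takes one step. Let $Y$ and $Y'$ be the current values of $h$ for the two walks.

*Step 1.* By convexity, $E[(\theta-Y)_+^2]$ never decreases. It starts at or above $(\theta-m)^2$ and never exceeds $\theta^2$. If $h_v\le\theta$, the function $(\theta-y)_+^2$ exceeds its tangent at $h_v$ by at least $(h_v-y)_+^2$. Also $\sum_kq_{vk}(h_v-h_k)_+=D_v/2$. So processing $v\in\mathcal C_j$ raises the expectation by at least $a_vD_v^2/4$, and
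$$\sum_{v\in\mathcal C_j}a_vD_v^2\le8\theta m. \tag{4}$$

*Step 2.* Let $\Psi=\min\{Y,Y',2YY'/\theta\}$ if $j\ge1$, and $\Psi=\min\{Y,Y'\}$ if $j=0$. This is nonnegative and concave in each variable separately. Thus $E[\Psi]$ never increases, and it starts at or below $2m^2/\theta$.

When $v\in\mathcal C_j$ is processed, both walks are at $v$ with probability $a_v^2$. In that case $\Psi=h_v$ before the step. Its conditional mean after the step is at most
$$E\min\{Y,Y'\}=h_v-\tfrac12E|Y-Y'|\le h_v-\tfrac12D_v ,$$
by Jensen's inequality. In the other cases its conditional mean does not increase. Hence
$$\sum_{v\in\mathcal C_j}a_v^2D_v\le4m^2/\theta. \tag{5}$$

*Step 3.* We have $a_vD_v=(a_vD_v^2)^{1/3}(a_v^2D_v)^{1/3}$. Hölder's inequality with (4) and (5) gives $\sum_{\mathcal C_j}a_vD_v\le(32|\mathcal C_j|)^{1/3}m$. Summing over the classes and using concavity of the cube root proves the first claim. The second follows from (5), because $D_v\le2h_v\le2\theta$ on $\mathcal C_j$. ■

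### B. Flow Routing Algorithm

Lemma 1 is weak when $m$ is extremely small. We must therefore keep a heavy source from reaching a weak battery with tiny probability. A small penalty in the LP achieves this.

**Algorithm 1: (Flow Routing with Inexact Splitting)**

1) Put $\lambda=\eta/N$. Among flows $f$ that carry the rates $\hat g_i$ to $B$, solve
$$\text{Min}\quad H+\lambda\sum_iu_i(f)\qquad\text{s.t.}\quad u_i(f)\le H\quad(1\le i\le N).$$
2) Install $p_{ik}=f_{ik}/\sum_jf_{ij}$. AFNs that carry no flow are never used and are ignored.

Let $a_{si}(q)$ be the probability that the walk from $s$ visits $i$ under $q$, and put $\tau=\eta^2/N$.

**Lemma 2:** *The table $p$ of Algorithm 1 is loop-free. If $a_{si}(q(t))\le K\,(a_{si}(p)+\tau)$ for all $s$, $i$ and $t$, then*
$$\frac T{T^*}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac1{K(1+\eta)^3}.$$

*Proof:* A flow attaining $\hat H$ shows that the optimal value $Z$ is at most $(1+\eta)\hat H$. By LP duality, there are $\nu_i\ge0$ with sum 1 such that $f$ minimizes $\sum_i(\lambda+\nu_i)u_i(f)$ over all flows carrying $\hat g$, with minimum $Z$.

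This is a shortest path problem with positive link lengths. Let $\pi_s$ be the distance from $s$ to $B$. Then the support of $f$ is acyclic, every path in it from $s$ to $B$ has length $\pi_s$, and $\sum_s\hat g_s\pi_s=Z$. In particular, a bit on such a path uses at most a fraction $\pi_s/\lambda$ of any battery.

For $i$ reachable from $s$, let $b_{si}=(\rho\mathbf 1_{i\ne s}+\sum_kp_{ik}c_{ik})/e_i$ be the mean relative cost of a visit to $i$. Otherwise let $b_{si}=0$. Then $b_{si}\le\pi_s/\lambda$. The walks under $p$ reproduce $f$, so $\sum_s\hat g_sa_{si}(p)b_{si}=u_i(f)\le Z$.

Under $q(t)$, a visit costs at most $(1+\eta)b_{si}$ on average. By (1), the fraction of battery $i$ spent by time $t$ is at most
$$\begin{aligned}(1+\varepsilon)t\,K(1+\eta)\sum_s\hat g_s\big(a_{si}(p)+\tau\big)b_{si}&\le(1+\varepsilon)t\,K(1+\eta)\Big(1+\frac\tau\lambda\Big)Z\\&\le(1+\varepsilon)t\,K(1+\eta)^3\hat H.\end{aligned}$$
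Comparing with (2) gives the claim. ■

**Theorem 1:** *Assume (1), and let $p$ be the table of Algorithm 1. For every choice of $q(t)\in Q_\eta(p)$,*
$$\frac T{T^*}\ge\frac{1-\varepsilon}{1+\varepsilon}\,\exp\Big(-10\,\eta N^{1/3}\log_2^{2/3}\frac{4N}{\eta^2}\Big).$$

*Proof:* Fix $q\in Q_\eta(p)$ and AFNs $s,z$. For $0\le x\le1$, let $q^x=p+x(q-p)$ and $m(x)=a_{sz}(q^x)$. Entrywise, $|q-p|\le2\eta q^x$. Apply (3) and Lemma 1 with stopping set $\{z,B\}$. Whenever $m(x)\ge\tau$, they give
$$|m'(x)|\le\xi\,m(x),\qquad\text{where }\xi=2\eta(32N)^{1/3}\log_2^{2/3}(4/\tau).$$
Integrate from the last $x$ with $m(x)\le\tau$, or from 0 if there is none. This yields $a_{sz}(q)\le e^\xi\max\{a_{sz}(p),\tau\}$. Now use Lemma 2 with $K=e^\xi$, noting that $(1+\eta)^3\le e^{3\eta}$ and $2\cdot32^{1/3}<7$. ■

The factor $N^{1/3}$ disappears when the errors are independent and unbiased.

**Theorem 2:** *Assume (1), and let $p$ be the table of Algorithm 1. Let $q\in Q_\eta(p)$ be random and constant in time, with independent rows and $E[q]=p$. With probability at least $1-N^{-2}$,*
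$$\frac T{T^*}\ge\frac{1-\varepsilon}{1+\varepsilon}\Big(1-22\,\eta\log_2\frac{2N}\eta\Big).$$

*Proof:* Put $J=\log_2(4N/\tau)=2\log_2(2N/\eta)$ and $\xi=10\eta J$. We may assume $\xi\le1$, since the claim is otherwise trivial.

Fix $s$. Start the walk at $s$ with probability $1-\tau$, and at a uniformly random AFN otherwise. Let $a_v$ and $\tilde a_v$ be the visit probabilities under $p$ and $q$. Then $a_v\ge\tau/N$.

For a target $z$, compute $h$ and $D$ under $p$ with stopping set $\{z,B\}$. Replace the rows of $p$ by those of $q$ in topological order. By (3),
$$\tilde a_z-a_z=\sum_{v\text{ before }z}\tilde a_v\sum_k(q_{vk}-p_{vk})(h_k-h_v).$$
Let $X_z$ be this sum with each $\tilde a_v$ replaced by $\min\{\tilde a_v,2a_v\}$. Since $\tilde a_v$ depends only on earlier rows, the terms of $X_z$ are martingale differences bounded by $2\eta a_vD_v$. Azuma's inequality and Lemma 1 give
$$P(X_z>\xi a_z)\le\exp\Big(-\frac{\xi^2}{64\eta^2J}\Big)\le2^{-2J}\le N^{-4}.$$

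So with probability at least $1-N^{-2}$, we have $X_z\le\xi a_z$ for all $s$ and $z$. On this event, induction in topological order shows that the truncation is never active and that $\tilde a_z\le(1+\xi)a_z$. Hence $(1-\tau)a_{sz}(q)\le(1+\xi)(a_{sz}(p)+\tau)$. Lemma 2 applies with $K=(1+\xi)/(1-\tau)$, and $K^{-1}(1+\eta)^{-3}\ge1-\xi-4\eta$. ■

### C. Example

**Example 1:** The penalty cannot be dropped when the set of links is arbitrary. Take a chain $v_0\to\dots\to v_L\to B$, and give each $v_j$ with $j<L$ a private relay to $B$ with energy $2^{-j-1}$. Node $v_L$ has energy $2^{-L}$, and the other chain nodes have ample energy. All links cost 1, $\rho=0$, and only $v_0$ generates data, at rate 1.

The unpenalized LP splits evenly at every node and has lifetime 1. If every split favors the chain by a factor $1+\eta$, the lifetime becomes $(1+\eta)^{-L}$, where $N=2L+1$. For $\eta=N^{-1/2}$ this tends to 0, while the lifetime under Algorithm 1 tends to 1. □

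## IV. Unavoidable Lifetime Loss with Larger Splitting Errors

We now show that no choice of table improves the exponent $1/3$. Fix an odd integer $w\ge3$. Throughout this section, $C$ denotes positive constants that depend only on $w$.

### A. Network Construction

*Cells.* A cell is an upright equilateral triangle with a *load* $\kappa$. Its apex is its *entry*, and its base corners $o^-$ (left) and $o^+$ (right) are its *exits*. A level-$j$ cell has side $\ell_j=\Lambda^j\ell_0$. A level-0 cell has two directed edges, from the apex to the exits, each of load $\kappa/2$.

For $j\ge1$, a level-$j$ cell contains $w^2$ rows of $w$ *children*, with gaps between the rows. The children are level-$(j-1)$ cells of load $\kappa/w$, and neighbors in a row share a base corner. The constant $\Lambda\ge2w$ is chosen so that this array, centered in the triangle, fits in its interior. The same layout is used at every level.

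The base corners in a row are the *junctions* of the cell. Number them $0,2,\dots,2w$, and number the apexes of the row $1,3,\dots,2w-1$. The cell's own edges, which have level $j$, are the following straight segments:

- from its apex to each apex of the first row, with load $\kappa/w$;
- from junction $y$ of each row but the last to apexes $y\pm1$ of the next row, where these exist, with load $\kappa/(2w)$ each;
- from junction $y$ of the last row to $o^-$ if $y<w$ and to $o^+$ if $y>w$, with the junction's whole incoming load.

Each exit thus receives $\kappa/2$. We draw one level-$k$ cell of load 1, called the *top cell*. The endpoints of edges are called *hubs*. A hub has the level and the total load of its outgoing edges. Edges with a common endpoint differ in level by at most one. There is also a constant $\omega\in(0,1)$, depending only on $w$, with these properties.

- **(G1)** A level-$j$ cell is at distance at least $\omega\ell_{j+2}$ from the boundary of its parent.
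- **(G2)** A level-$j$ edge has length at least $\omega\ell_j$. It is at distance at least $\omega\ell_j$ from every edge with which it shares no endpoint.
- **(G3)** If two edges share an endpoint, a point of one at distance $r$ from that endpoint is at distance at least $\omega r$ from the other.

Property (G1) holds because children lie in the interior of their parent. It separates a level-$j$ edge from all edges of level at most $j-2$, and from everything outside its cell's parent. Up to similarity, only finitely many pairs of edges remain, and they meet only at common endpoints. This gives (G2) and (G3).

*AFNs.* Let $M$ be a large integer. Place an AFN at each hub, and give a level-$j$ hub the *hop length* $\ell_j/M^2$. On each level-$j$ edge $(b,b')$, place a *wire* of $M^7$ relays, each with the level and load of the edge. The first relay is at distance $\ell_j/M^2$ from $b$, and the relays and $b'$ are equally spaced. This spacing, which is at most $\ell_j/M^7$, is the hop length of the relays.

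An AFN $v$ with load $\kappa_v$ and hop length $r_v$ receives energy $\kappa_v(\rho+\alpha+\beta r_v^n)$. We take $\ell_0$ so large that $\rho+\alpha\le\beta r_v^n/M$ for all $v$. The base station is at distance at least $\ell_k$ from the top cell, and the two top exits have ample energy to reach it.

The top apex generates data at constant rate 1, and no other AFN generates any. Sending the loads along the wires shows that $T^*\ge1$. Links between all pairs of nodes remain available.

### B. Analysis

Let $\delta\le1/(20w)$ be a positive constant, to be fixed in Lemma 4. Consider any table $q$ whose lifetime is at least $1-\delta$. Start the walk at the source, stop it at $B$ or at a top exit, and let $z$ be the right top exit. The *volume* of an event is $1-\delta$ times its probability. This is the amount of data experiencing the event by time $1-\delta$. The energy budgets imply that, for $d\ge r_v$,
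$$\text{the volume sent by }v\text{ over distances}\ge d\text{ is at most }2\kappa_v(r_v/d)^2. \tag{6}$$

The *parts* of a cell of positive level are its apex, its junctions and its children. A part that is a hub is its own entry, and its exits are the heads of its outgoing edges. Each part $U$ has a load $\kappa_U$, of which $\kappa_{Uo}$ is meant for exit $o$.

The *region* of $U$ consists of its hubs other than its exits, all wires incident to those hubs, and all wires ending at its exits. If the walk visits the entry of $U$, its *passage* through $U$ runs from there to the first node outside the region. The passage *fails* if that node is not an exit of $U$. Let $F_U$ be the volume visiting the entry, and let $F_{Uo}$ be the volume of passages ending at $o$.

**Lemma 3:** *There is a constant $C$ such that, for $M\ge C$ and $\zeta=C/M$, every part $U$ satisfies $F_{Uo}\le\kappa_{Uo}+\zeta\kappa_U$, and its failed passages have volume at most $\zeta\kappa_U$.*

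*Proof:* Call a hop from a level-$j$ AFN *long* if its length is at least $\ell_j/M$ for a hub, or at least $\ell_j/M^3$ for a relay. Other hops are *short*. By (6), the long hops from a hub or from a whole wire of load $\kappa$ have volume at most $2\kappa/M$.

Recall that each level-$j$ wire starts at distance $\ell_j/M^2$ from its tail. For large $M$, (G2) and (G3) therefore imply two rules:

- A short hop from a hub lands on a wire incident to that hub.
- A short hop from a wire lands on its head, or on a wire with the same head.

*Step 1: an edge.* Let $(b,b')$ be a level-$j$ edge with load $\kappa$ and spacing $r$. Consider the bits that go from $b$ to $b'$ by short hops with no hub in between. They join this edge's wire within $\ell_j/M$ of $b$. By (G3), they can leave it only within $\ell_j/M$ of $b'$. So they advance at least $(1-C/M)M^7$ spacings along it.

A hop over $i$ spacings costs at least $i\beta r^n$. The wire's total energy is at most $(1+1/M)M^7\kappa\beta r^n$. These bits therefore have volume at most $(1+C/M)\kappa$.

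*Step 2: $U$ is a hub.* Its region has at most $C$ wires, each of load at most $C\kappa_U$. So long hops from the region have volume at most $C\kappa_U/M$. The walk cannot return to $U$, so a passage with no long hop reaches an exit as in Step 1.

*Step 3: $U$ is a level-$j$ cell.* Call a hop from the region *stray* if it is a long hop from level at least $j-1$, or a hop of length at least $\omega\ell_j$ from level at most $j-2$. The first kind has volume at most $C\kappa_U/M$, as in Step 2. The level-$i$ hubs and edges in $U$ have total load at most $Cw^{2(j-i)}\kappa_U$. By (6), the second kind has volume at most
$$\frac{C\kappa_U}M\sum_{i\le j-2}\Big(\frac w\Lambda\Big)^{2(j-i)}\le\frac{C\kappa_U}M .$$

Now take a passage with no stray hop. By (G1), its hops from levels at most $j-2$ land in the interior of a child. They therefore stay in the region and avoid the wires ending at the exits of $U$. All its other hops are short. By the two rules, the passage ends at an exit $o$, and it arrives along an edge of $U$ as in Step 1. These edges into $o$ have total load $\kappa_{Uo}$, which proves the lemma. ■

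The parts of a cell $\Gamma$ form $2w^2+1$ layers: the apex, and then children and junctions alternately. Each layer has total load $\kappa_\Gamma$. The *coarse chain* of $\Gamma$ moves from the entry of a part $U$ to its exit $o$ with probability proportional to $F_{Uo}$. Let $\psi$ be the probability, as a function of the starting hub, that this chain ends at the right exit of $\Gamma$. For a child $c$ with exits $o_c^\pm$, put $G_c=\psi(o_c^+)-\psi(o_c^-)$.

**Lemma 4:** *Let $c_0=\frac12e^{-\pi^2/2}$. The constant $\delta=\delta(w)$ can be chosen so that the following holds. If $|F_{Uo}-\kappa_{Uo}|\le5\delta\kappa_\Gamma$ for all parts of $\Gamma$ and their exits, then the child $c$ at position $y$ in any row $t\le w^2/2$ satisfies*
$$G_c\ge\frac{c_0}w\sin\frac{\pi y}{2w}.$$

*Proof:* By continuity, it suffices to prove twice this bound when $F_{Uo}=\kappa_{Uo}$. Within the rows, the coarse chain is then a simple random walk on $\{0,\dots,2w\}$, reflected at the ends. Differences of $\psi$ obey the same averaging rule with zero boundary values. In the last row, $G_c$ is 1 for $y=w$ and 0 otherwise.

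Thus $G_c$ is the probability that a simple random walk from $y$ is at $w$ after $u=2(w^2-t)$ steps, without having touched $0$ or $2w$. Put $\vartheta=\pi/(2w)$. Since $u$ is even and $y,w$ are odd, the sine expansion reads
$$G_c=\frac2w\sum_{i=1}^{w-1}\cos^u(i\vartheta)\,\sin(iy\vartheta)\,\sin\frac{i\pi}2 .$$
We have $w^2\le u\le2w^2$, $|\sin(iy\vartheta)|\le i\sin(y\vartheta)$, and $\cos(i\vartheta)\le e^{-(i^2-1)\vartheta^2/2}\cos\vartheta$. Relative to the first term, the other terms total at most $\sum_{i\ge2}ie^{-(i^2-1)\pi^2/8}<1/2$. Finally, $\cos^u\vartheta\ge e^{-u\vartheta^2}\ge2c_0$. ■

Define the gain
$$A=\frac{c_0w}{6(1+\ln w)}.$$
The next lemma shows that each level multiplies the sensitivity by about $A$, however the designer distributes the slack $\delta$.

**Lemma 5:** *Let $M=\lceil Ck^2(w/A)^{2k}\rceil$ with $C$ sufficiently large. Then every table with lifetime at least $1-\delta$ has $V\ge\delta^2A^k/8$.*

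*Proof:* Put $\zeta'=(2w^2+1)\zeta$. Our choice of $M$ ensures $k\zeta'\le\delta$. For a level-$j$ cell $\Gamma$ with exits $o^\pm$, define
$$\phi_\Gamma=\Big(\frac{F_\Gamma}{\kappa_\Gamma}-1+2\delta+(k-j)\zeta'\Big)_+,\qquad\sigma_\Gamma=|h_{o^+}-h_{o^-}| .$$
Lemma 3 gives $\phi_\Gamma\le1$. If $\phi_\Gamma>0$, then $F_\Gamma\ge(1-3\delta)\kappa_\Gamma$. Let
$$S_j=\sum_{\Gamma\text{ of level }j}\kappa_\Gamma\phi_\Gamma^2\sigma_\Gamma .$$
The top cell has $\phi=\delta$ and $\sigma=1$, so $S_k=\delta^2$. In Steps 1 and 2, fix a cell $\Gamma$ of level $j\ge1$ with $\phi_\Gamma>0$.

*Step 1: the gain in one cell.* A bit that visits the apex crosses every layer unless a passage fails. The failed passages of the parts have total volume at most $\zeta'\kappa_\Gamma$. So in each layer,
$$\sum_{U,o}F_{Uo}\ge F_\Gamma-\zeta'\kappa_\Gamma. \tag{7}$$
Together with the upper bounds of Lemma 3, this gives $|F_{Uo}-\kappa_{Uo}|\le5\delta\kappa_\Gamma$. Thus Lemma 4 applies, and also $F_{Uo}\ge\kappa_\Gamma/(4w)$.

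By (7), the mean of $\phi_c$ over any row of children is at least $\phi_\Gamma$. The sum of $1/\sin(\pi y/2w)$ over the odd positions $y$ is at most $2w(1+\ln w)$. For a row $t\le w^2/2$, the Cauchy–Schwarz inequality now gives
$$\sum_{c\text{ in the row}}\kappa_c\phi_c^2G_c\ge\frac{c_0\kappa_\Gamma}{w^2}\cdot\frac{(w\phi_\Gamma)^2}{2w(1+\ln w)} .$$
There are at least $w^2/3$ such rows. Summing over them yields
$$\sum_c\kappa_c\phi_c^2G_c\ge A\,\kappa_\Gamma\phi_\Gamma^2. \tag{8}$$

*Step 2: the effect of failed passages.* Let $\Delta_U$ be the change of $h$ over the passage through $U$, or 0 if there is no passage. Optional stopping gives $E[\Delta_U]=0$. Applying Cauchy–Schwarz to the failed passages, we obtain
$$\Big|\sum_oF_{Uo}(h_o-h_U)\Big|\le R_U:=\sqrt{\zeta\kappa_UE[\Delta_U^2]},$$
where $h_U$ is the value at the entry of $U$.

So $h_U$ differs from its one-step average under the coarse chain by at most $4wR_U/\kappa_\Gamma$. That chain visits each part at most once. Hence, at every junction, $h$ differs from $h_{o^-}+\psi\cdot(h_{o^+}-h_{o^-})$ by at most $4w\sum_UR_U/\kappa_\Gamma$, where $U$ runs over the parts of $\Gamma$. It follows that
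$$\sigma_c\ge G_c\sigma_\Gamma-\frac{8w}{\kappa_\Gamma}\sum_UR_U .$$
Multiply by $\kappa_c\phi_c^2\le\kappa_\Gamma/w$, and sum over the at most $w^3$ children used in (8). This gives
$$\sum_c\kappa_c\phi_c^2\sigma_c\ge A\,\kappa_\Gamma\phi_\Gamma^2\sigma_\Gamma-8w^3\sum_UR_U. \tag{9}$$

*Step 3: summing over a level.* Among the parts of all level-$j$ cells, no region contains the entry of another part. Their passages therefore share no hop. Martingale increments are orthogonal and $0\le h\le1$, so $\sum_UE[\Delta_U^2]\le1$.

These parts have total load $(2w^2+1)w^{2(k-j)}$. By Cauchy–Schwarz, $\sum_UR_U\le C\sqrt\zeta\,w^{k-j}$. Summing (9) gives $S_{j-1}\ge AS_j-C\sqrt\zeta\,w^{k-j}$. Since $A\le w$, our choice of $M$ yields
$$S_0\ge\delta^2A^k-C\sqrt\zeta\,kw^k\ge\tfrac12\delta^2A^k .$$

*Step 4: the lowest level.* In a level-0 cell with $\phi_\Gamma>0$, Lemma 3 forces a volume of at least $\kappa_\Gamma/4$ to each exit. So $E|\Delta_\Gamma|\ge\kappa_\Gamma\sigma_\Gamma/4$. Passages through these cells share no hop, and therefore $V\ge S_0/4$. ■

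**Theorem 3:** *Fix $\alpha,\rho\ge0$, $\beta>0$ and $n\ge2$. For every $0<\gamma<1/3$ there is $\delta>0$, depending only on $\gamma$, with the following property. For all large $N$, some network of at most $N$ AFNs in the plane, with one source of known constant rate, is such that every loop-free table $p$ has a time-invariant $q\in Q_\eta(p)$, $\eta=N^{-\gamma}$, with*
$$T<(1-\delta)\,T^* .$$

*Proof:* Put $W=2w^3(w/A)^{14}$. The level-$k$ network has at most $Cw^{3k}M^7$ AFNs, which is at most $W^k$ for large $k$. Since $w/A=O(\ln w)$, the ratio $\gamma'=\ln A/\ln W$ tends to $1/3$ as $w\to\infty$. Fix $w$ with $\gamma'>\gamma$, take $\delta$ from Lemma 4, and let $k=\lfloor\log_WN\rfloor$. Then $A^k\ge(N/W)^{\gamma'}$. For large $N$, the number $V_0=\delta^2A^k/8$ thus satisfies $V_0\ln(1+\eta)>3$.

Suppose that, for some $p$, every $q\in Q_\eta(p)$ has lifetime at least $1-\delta$. For a table $q$ with the same support as $p$, let $\|q\|$ be the largest value of $|\ln(q_{vv'}/p_{vv'})|$ on that support. The tables with $\|q\|\le\ln(1+\eta)$ form a compact subset of $Q_\eta(p)$. Choose $q$ in this set to maximize
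$$m(q)-\tfrac13V_0\|q\|. \tag{10}$$

Assume first that $\|q\|<\ln(1+\eta)$. Let $\chi_{vv'}$ be the sign of $h_{v'}-h_v$, and let $\bar\chi_v$ be its mean under row $v$ of $q$. Move each non-stopping row in the direction $\dot q_{vv'}=q_{vv'}(\chi_{vv'}-\bar\chi_v)$. By (3) and Lemma 5, $m$ increases at rate $V\ge V_0$, while $\|q\|$ increases at rate at most 2. So (10) increases, contrary to the choice of $q$.

Hence $\|q\|=\ln(1+\eta)$. Comparing (10) at $q$ and at $p$ gives
$$m(q)\ge m(p)+\tfrac13V_0\ln(1+\eta)>1 .$$
This is impossible for a probability. Some $q\in Q_\eta(p)$ therefore has $T<1-\delta\le(1-\delta)T^*$. ■

## V. Related Work

The lifetime LP is due to Chang and Tassiulas [3], and our starting point is its use for variable rates by Hou and Shi [5]. Later robust formulations treat uncertain distances [13] and, in IP networks, uncertain demands under hop-by-hop splitting [4]. In these works, the uncertainty lies in the data of the routing problem.

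Inexact splitting has been examined experimentally in [6]. Its behavior over several stages was studied by simulation in [7]. Wang and Tan [12] use concentration inequalities to bound the effect of quantized ratios in segment routing. For general Markov chains, O'Cinneide [8] bounds the effect of relative errors by a factor exponential in the number of states. Thiede, Van Koten and Weare [10] give sharp sensitivities for individual entries of a given chain. We know of no earlier determination of the accuracy needed when the table itself may be optimized against the errors.

The closest mathematical work concerns the coin problem. Braverman, Garg and Zamir [1] found a threshold exponent $1/3$ for the memory needed to detect a coin's bias. Their construction uses recursive majority, in the tradition of Valiant's amplification [11], and our nested cells follow this idea. There, the designer chooses the program in order to amplify a bias. Here, the designer wants to avoid amplification and may use any link, so the amplifier must be enforced by positions and batteries alone.

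The quantity $V$ and the pairwise potential in Lemma 1 are related to the weight of a branching program in [2]. The martingale argument for Theorem 2 resembles the treatment of rounding errors in load balancing by Sauerwald and Sun [9].

## VI. Conclusions

Proportional flow routing never amplifies errors in the source rates, but it can amplify errors in its own proportions. For a fixed loop-free table and worst-case errors of size $N^{-\gamma}$, the additional lifetime loss can be made to vanish in every network when $\gamma>1/3$. It cannot when $\gamma<1/3$, even in the plane. Errors that are independent, unbiased and constant in time are amplified by at most a logarithmic factor.

The negative result concerns one table, used without feedback or route information in packets. If each source instead chose a complete path, there would be only one inexact choice per bit, and loads would grow by at most $1+\eta$. Our construction also uses very unequal batteries and gives a small constant $\delta$. We have not determined the threshold for equal batteries, or the behavior at $\gamma=1/3$.

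## References

[1] M. Braverman, S. Garg, and O. Zamir, "Tight space complexity of the coin problem," in *Proc. IEEE FOCS 2021*.

[2] M. Braverman, A. Rao, R. Raz, and A. Yehudayoff, "Pseudorandom generators for regular branching programs," *SIAM J. Comput.*, vol. 43, 2014.

[3] J.-H. Chang and L. Tassiulas, "Energy conserving routing in wireless ad-hoc networks," in *Proc. IEEE Infocom 2000*, pp. 22–31.

[4] M. Chiesa, G. Rétvári, and M. Schapira, "Lying your way to better traffic engineering," in *Proc. ACM CoNEXT 2016*.

[5] Y. T. Hou and Y. Shi, "Variable bit rate flow routing in wireless sensor networks," *IEEE Trans. Wireless Commun.*, vol. 6, 2007.

[6] S. Kandula, D. Katabi, S. Sinha, and A. Berger, "Dynamic load balancing without packet reordering," *ACM SIGCOMM Comput. Commun. Rev.*, vol. 37, 2007.

[7] R. Martin, M. Menth, and M. Hemmkeppler, "Accuracy and dynamics of multi-stage load balancing for multipath Internet routing," in *Proc. IEEE ICC 2007*.

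[8] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, vol. 65, 1993.

[9] T. Sauerwald and H. Sun, "Tight bounds for randomized load balancing on arbitrary network topologies," in *Proc. IEEE FOCS 2012*.

[10] E. Thiede, B. Van Koten, and J. Weare, "Sharp entrywise perturbation bounds for Markov chains," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[11] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, vol. 5, 1984.

[12] K. Wang and C. W. Tan, "Quantization-induced performance degradation in segment routing: A concentration inequality analysis," arXiv:2611.32838, 2026.

[13] W. Ye and F. Ordóñez, "Robust optimization models for energy-limited wireless sensor networks under distance uncertainty," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.
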